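\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}

\DeclareMathOperator*{\plim}{p-lim}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\sT}{\mathsf T}
\newcommand{\eps}{\varepsilon}
\newcommand{\Risk}{\mathsf{Risk}}
\newcommand{\rH}{\mathrm H}
\newcommand{\rE}{\mathrm E}
\newcommand{\sX}{\mathsf X}
\newcommand{\sP}{\mathsf P}
\newcommand{\err}{\mathfrak e_d}
\newcommand{\cG}{\mathcal G}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cC}{\mathcal C}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bTh}{\bs\Theta}
\newcommand{\bGa}{\bs\Gamma}
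\newcommand{\bPi}{\bs\Pi}
\newcommand{\bDe}{\bs\Delta}
\newcommand{\bD}{\bs D}
\newcommand{\bF}{\bs F}
\newcommand{\bG}{\bs G}
\newcommand{\bH}{\bs H}
\newcommand{\bI}{\bs I}
\newcommand{\bK}{\bs K}
\newcommand{\bP}{\bs P}
\newcommand{\bR}{\bs R}
\newcommand{\bX}{\bs X}
\newcommand{\bY}{\bs Y}
\newcommand{\bZ}{\bs Z}
\newcommand{\ba}{\bs a}
\newcommand{\bb}{\bs b}
\newcommand{\bg}{\bs g}
\newcommand{\bq}{\bs q}
\newcommand{\bu}{\bs u}
\newcommand{\bv}{\bs v}
\newcommand{\bx}{\bs x}

\title{From Hessian Outliers to Feature Learning\\ in Neural Networks of Any Fixed Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural network trained by gradient descent can spend a long time on a plateau before it discovers the relevant features. For Gaussian multi-index models with $n/d\to\delta$, Montanari and Wang proposed that the plateau ends when the Hessian has a negative outlier aligned with the `hard' latent directions. They computed these outliers after a constant number of steps, for one neuron and for the diagonal blocks of the Hessian. They left open the full Hessian at finite width, and the link between outliers and learning.

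We first determine the informative outliers of the full Hessian, and their overlaps, at every fixed width. We then follow gradient descent for a number of steps of order $\log d$. Suppose that the step size is below the inverse smoothness constant, and that the first phase of training converges to a point with no negative curvature orthogonal to the hard directions. Flat directions are allowed. We prove that gradient descent weakly recovers the hard subspace in $O(\log d)$ steps if and only if the outlier equation has a negative solution. If $z_*$ is the smallest solution and $\eta$ is the step size, recovery takes $(1+o(1))\log d/(2\log(1+\eta|z_*|))$ steps. We verify the assumptions in two families of examples.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Negative curvature is a common explanation for the end of a plateau in training. To turn it into a theorem, one has to compute the curvature at a point that depends on the data, and then show that this curvature governs the algorithm over a time horizon that diverges with the dimension. This paper carries out both steps for multi-index models.

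The data are $n$ independent pairs $(\bx_i,y_i)$ with
\begin{equation}\label{eq:model}
y_i=h(\bTh_*^\sT\bx_i,\xi_i),\qquad \bx_i\sim\mathsf N(0,\bI_d),\qquad \xi_i\sim\mathsf N(0,1),
\end{equation}
where $\xi_i$ is independent of $\bx_i$ and $\bTh_*\in\R^{d\times k}$ satisfies $\bTh_*^\sT\bTh_*=I_k$. We fit weights $\bTh=[\bs\theta_1,\dots,\bs\theta_m]\in\R^{d\times m}$ by gradient descent (GD):
\begin{equation}\label{eq:GD}
\bTh(t+1)=\bTh(t)-\eta\nabla\Risk(\bTh(t)),\qquad
\Risk(\bTh):=\frac1n\sum_{i=1}^nL(\bTh^\sT\bx_i,y_i)+\frac\lambda2\|\bTh\|^2 .
\end{equation}
The columns of $\bTh(0)$ are independent and uniform on the unit sphere. A two-layer network with loss $\ell$ and a frozen second layer corresponds to
\begin{equation}\label{eq:network}
L(v,y)=\ell\Big(y,\frac1m\sum_{j=1}^ma_j\sigma(v_j+b_j)\Big).
\end{equation}
We keep $k,m$, $\eta>0$ and $\lambda\ge0$ fixed, and let $n,d\to\infty$ with $n/d\to\delta\in(0,\infty)$.

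Some latent directions, called \emph{hard}, stay asymptotically orthogonal to $\bTh(t)$ at every fixed $t$. The signal in phase retrieval is the basic example. Montanari and Wang \cite{MW26} studied the Hessian at $\bTh(t)$, for $t$ fixed and then for $t\to\infty$ after $d\to\infty$. For $m=1$ they found an equation for the negative outliers whose eigenvectors correlate with the hard directions. For $m>1$ they did the same for the blocks of a block-diagonal approximation, whose smallest eigenvalue is accurate up to $O(1/m)$. Their first two open problems can be phrased as follows.
\begin{enumerate}
\item[\sf Q1.] Does the large-time outlier equation decide whether GD learns the hard directions in logarithmic time?
\item[\sf Q2.] What replaces this equation for the actual Hessian when $1<m<\infty$?
\end{enumerate}
We answer {\sf Q2}, and we give a positive answer to {\sf Q1}, at every width, under explicit assumptions on the first phase of training.

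\subsection{Main results: An informal overview}

Let $M(t)$ be the matrix of overlaps between the neurons at time $t$ and the hard directions. Both results are expressed through a deterministic matrix function $S_t(z)$ of fixed size, defined in Eq.~\eqref{eq:S}.
\begin{description}
\item[The full Hessian.] For every $m$ and $t$, the resolvent of the Hessian, compressed to the hard directions, converges to $S_t(z)^{-1}$. The informative outliers are the solutions of $\det S_t(z)=0$ outside the bulk, and their overlaps are given by the residues (Theorem~\ref{thm:hessian}).
\item[Learning above the threshold.] Suppose that the first phase converges, and that it leaves no negative curvature orthogonal to the hard directions. If $\det S_\infty$ has a negative zero, and $z_*$ is the smallest one, then
\[
\|M(t)\|=d^{-1/2+o(1)}\,(1+\eta|z_*|)^t
\]
on the logarithmic time scale, and the overlap goes on to reach a positive constant (Theorem~\ref{thm:main}(a)).
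\item[No learning below the threshold.] If there is no negative zero, the overlap stays below $d^{-1/2+o(1)}$ for $C\log d$ steps, for every $C$. If the stability is strict, it does so forever (Theorem~\ref{thm:main}(b), (c)).
\end{description}
The assumptions on the first phase involve only the limit $d\to\infty$ at fixed times. We assume nothing about the trajectory at times that grow with $d$, nor about the Hessian away from the trajectory.

\paragraph{Outline of the paper.}
Section~\ref{sec:results} states the two theorems, Section~\ref{sec:consequences} compares them with \cite{MW26}, and Section~\ref{sec:examples} gives examples. Section~\ref{sec:outline} explains the argument and Section~\ref{sec:discussion} lists what remains open. The appendices contain the proofs.

\subsection{Related literature}

\paragraph{Spiked models.}
Outliers of $n^{-1}\sum_i\mathcal T(y_i)\bx_i\bx_i^\sT$ were located in \cite{LL20,MM19} for one index, and in \cite{KZM25} for several. For matrix-valued weights, the bulk is described by a matrix Dyson equation \cite{AMS25,MS26,KMP26}. Apart from \cite{MW26}, the closest result to Theorem~\ref{thm:hessian} is due to Krzakala, Mergny and Piccolo \cite{KMP26}. They prove a phase transition for the extreme eigenvalue of $n^{-1}\sum_i\mathcal T(y_i)\otimes\bx_i\bx_i^\sT$. Our equations have the same form as theirs, and we also use a Schur complement. The difference is that our weights are produced by training, so that each of them depends on the whole data set.

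\paragraph{Learning from a random initialization.}
The idea that a spectral transition of the Hessian controls GD appears in the physics literature \cite{SBC20,BBC25}. Rigorous long-time analyses of GD are available when $n/d\to\infty$ \cite{CCFM19,Han25,ZWFL25}. For a truncated quadratic single-index model with $n/d$ a large enough constant, \cite{KJW26} prove weak recovery for spherical gradient flow, and exact recovery for GD from a small initialization. These works do not identify a sharp threshold. Sharp thresholds from a random start are known for approximate message passing, in $\mathbb Z_2$ synchronization \cite{LFW23} and in phase retrieval \cite{CSX26}. Those algorithms have a scalar state evolution, which GD lacks.

\paragraph{Techniques.}
As in \cite{MW26}, we use Gaussian conditioning \cite{Bol14,BM11}. Celentano \cite{Cel24} used conditioning to prove convexity in a neighborhood of message passing iterates; Proposition~\ref{prop:robust} has a similar purpose and a different proof. The extraction of independent Gaussian vectors in Lemma~\ref{lem:pseudo} follows \cite{Lu21,LW22,CSX26}, and a related coupling is given in \cite{Ree25}. The observation that the points trapped near a saddle form a thin set is from \cite{JGN17}.

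\subsection{Summary of notations}

We regard $\R^{d\times m}$, $\R^{n\times m}$ and $\R^{r\times m}$ as Euclidean spaces, so $\|\cdot\|$ is the Frobenius norm on their elements. On linear maps it is the operator norm. Scalars stand for multiples of the identity. For $J\subseteq[n]$, $\bb_J$ consists of the rows of $\bb$ indexed by $J$. The Stieltjes transform of a matrix-valued measure $\pi$ is $\int(x-z)^{-1}\pi(\mathrm dx)$, and $\mathbb H$ is the upper half-plane. All matrix-valued measures are positive semidefinite. Constants $c,C$ do not depend on $d$.

An event holds \emph{with high probability} (w.h.p.) if its probability tends to one as $d\to\infty$. An event depending on $t$ holds \emph{eventually} if it holds w.h.p.\ for every sufficiently large fixed $t$.

\section{Results}\label{sec:results}

\subsection{Problem setup and assumptions}

Let $V_*\sim\mathsf N(0,I_k)$ and $y=h(V_*,\xi)$. Split $V_*=(V_\rH,V_\rE)\in\R^r\times\R^{k-r}$, with $r\ge1$.

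\begin{assumption}\label{ass:reg}
\begin{enumerate}[label=(\alph*)]
\item The link $h$ is continuous, and $L$ is twice differentiable in $v$. The functions $F:=\nabla_vL$ and $G:=\nabla^2_vL$ are bounded and jointly continuous in $(v,y)$.
\item The first $r$ latent directions are hard: $\E[V_\rH\mid y,V_\rE]=0$.
\end{enumerate}
\end{assumption}

Part (b) is the notion of hardness of \cite{MW26}, written in a suitable basis. Part (a) holds for the networks \eqref{eq:network} considered there, provided the derivatives of $\ell$ are jointly continuous. Set
\[
G_{\max}:=\sup_{v,y}\|G(v,y)\|,\qquad \Lambda:=\lambda+G_{\max}(1+\delta^{-1/2})^2 .
\]

By rotation invariance we take the columns of $\bTh_*$ to be the first $k$ coordinate vectors. Let $\bP:\R^{d\times m}\to\R^{r\times m}$ select the first $r$ rows, so that $M(t)=\bP\bTh(t)$. The Hessian is
\[
\bH(\bTh)=\lambda+\frac1n\sum_{i=1}^nG(\bTh^\sT\bx_i,y_i)\otimes\bx_i\bx_i^\sT .
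\]
We write $\bH_\perp(\bTh)$ for its compression to $\ker\bP$, and $\bH(t)$, $\bH_\perp(t)$ for the values at $\bTh(t)$. Note that $\sup_{\bTh}\|\bH(\bTh)\|\le\Lambda+o_P(1)$.

\subsection{Preliminaries: DMFT and the Dyson equation}

Dynamical mean field theory (DMFT) describes GD at fixed times \cite{CMW20,CCM21,Yan20}. The empirical law of $(\bTh(0)^\sT\bx_i,\dots,\bTh(t)^\sT\bx_i,\bTh_*^\sT\bx_i,\xi_i)$ converges in probability, in the Wasserstein distance $W_2$, to the law of a vector $(V(0),\dots,V(t),V_*,\xi)$. Inner products between iterates also converge. We only need the form
\begin{equation}\label{eq:dmft}
V(t)=W(t)+\sum_{s<t}R(t,s)F(V(s),y).
\end{equation}
Here the matrices $R(t,s)$ are deterministic, and $(W,V_*)$ is centered Gaussian and independent of $\xi$. The covariance of $W(t)$ given $V_*$ is $Q_t:=\plim\bTh_1(t)^\sT\bTh_1(t)$, where $\bTh_1$ consists of the last $d-k$ rows of $\bTh$.

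The next lemma collects the facts we need about the Dyson equation. Versions of it appear in \cite{AMS25,KMP26}; a proof is included in Appendix~\ref{app:indep}.

\begin{lemma}\label{lem:dyson}
Let $\nu$ be a probability measure on the symmetric $m\times m$ matrices of norm at most $G_{\max}$.
\begin{enumerate}[label=(\alph*)]
\item There is a unique matrix-valued measure on $[-\Lambda,\Lambda]$, of total mass $I_m$, whose Stieltjes transform $A_\nu$ satisfies
\begin{equation}\label{eq:dyson}
A_\nu(z)^{-1}=\lambda-z+\int G\big(I_m+A_\nu(z)G/\delta\big)^{-1}\nu(\mathrm dG),\qquad z\in\mathbb H .
\end{equation}
It depends continuously on $\nu$. We denote its normalized trace by $\mu_\nu$.
\item Let $K_\nu(z,G):=(\delta A_\nu(z)^{-1}+G)^{-1}$. For $G\in\supp\nu$, this is the Stieltjes transform of a matrix-valued measure of mass $I_m/\delta$, supported in $\supp\mu_\nu$.
\end{enumerate}
\end{lemma}

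Let $\nu_t$ be the law of $G_t:=G(V(t),y)$, and write $A_t,K_t,\mu_t$ for the corresponding objects. Define the $mr\times mr$ matrix
\begin{equation}\label{eq:S}
S_t(z):=\lambda-z+\E\Big[G_t\big(I_m+A_t(z)G_t/\delta\big)^{-1}\otimes V_\rH V_\rH^\sT\Big].
\end{equation}
We have $G(I+A_tG/\delta)^{-1}=G-GK_t(z,G)G$. Hence, by Lemma~\ref{lem:dyson}(b), $S_t$ extends analytically to $\mathbb C\setminus\supp\mu_t$. For real $x\notin\supp\mu_t$ it is real symmetric, with $S_t'(x)\preceq-I$. In particular the zeros of $\det S_t$ there are isolated.

\subsection{Result I: Outliers of the full Hessian}

Let $\lambda_1\le\dots\le\lambda_{md}$ be the eigenvalues of $\bH(t)$, with orthonormal eigenvectors $\bu_l$. Their overlaps with the hard directions are recorded by the $mr\times mr$ matrix-valued measure
\[
\pi_{n,t}:=\sum_l(\bP\bu_l)(\bP\bu_l)^\sT\,\delta_{\lambda_l}.
\]

\begin{theorem}\label{thm:hessian}
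Let Assumption~\ref{ass:reg} hold, and fix any $m\ge1$, $\eta>0$ and $t\ge0$.
\begin{enumerate}[label=(\alph*)]
\item Weakly in probability, the empirical spectral distribution of $\bH(t)$ converges to $\mu_t$, and $\pi_{n,t}$ converges to the measure $\pi_t$ with Stieltjes transform $S_t(z)^{-1}$.
\item Let $x\in\R\setminus\supp\mu_t$, and let the $q\ge0$ columns of $N$ be an orthonormal basis of $\ker S_t(x)$. For every small enough $\eps>0$,
\begin{equation}\label{eq:overlap}
\plim_{n,d\to\infty}\pi_{n,t}([x-\eps,x+\eps])=N\big(-N^\sT S_t'(x)N\big)^{-1}N^\sT .
\end{equation}
W.h.p.\ the number of eigenvalues in this interval is at least $q$. It is bounded by a constant if $Q_t\succ0$. It equals $q$ if some fixed neighborhood of $x$ w.h.p.\ contains no eigenvalue of $\bH_\perp(t)$.
\item Let $c_t:=\min\supp\mu_t$. If $\inf_{x<c_t}\lambda_{\min}(S_t(x))>0$, then $\sum_{l\le l_d}\|\bP\bu_l\|^2\to0$ in probability for every sequence $l_d=o(d)$.
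\end{enumerate}
\end{theorem}

The condition $Q_t\succ0$ follows from Assumption 2 of \cite{MW26}. It is automatic when $\eta\Lambda<1$, by Lemma~\ref{lem:support}.

\subsection{Main result: The phase transition of gradient descent}

\begin{assumption}\label{ass:saddle}
\begin{enumerate}[label=(\alph*)]
\item The first phase converges: $\lim_{s,t\to\infty}\plim_{n,d\to\infty}\|\bTh(t)-\bTh(s)\|=0$.
\item For every $\kappa>0$, we have $\bH_\perp(t)\succeq-\kappa$ eventually.
\end{enumerate}
We say that the assumption holds \emph{strictly} if $\bH_\perp(t)\succeq\kappa_0$ eventually, for some $\kappa_0>0$.
\end{assumption}

By (a), $V(t)$ converges in $L^2$ to a limit $V(\infty)$. We use it to define $G_\infty$, $\mu_\infty$ and $S_\infty$. By (b) and the continuity in Lemma~\ref{lem:dyson}, $\mu_\infty$ is supported in $[0,\infty)$. Let
\[
\cZ:=\{x<0:\ \det S_\infty(x)=0\},\qquad \tau_\eps:=\inf\{t\ge0:\ \|M(t)\|\ge\eps\}.
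\]
Since $S_\infty$ is strictly decreasing on $(-\infty,0)$, the set $\cZ$ has at most $mr$ points.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:reg} and~\ref{ass:saddle} hold, with $\eta\Lambda<1$ and $n=\delta d+O(\sqrt d)$.
\begin{enumerate}[label=(\alph*)]
\item Suppose that $\cZ\ne\emptyset$. Set $z_*:=\min\cZ$ and
\[
T_d:=\frac{\log d}{2\log(1+\eta|z_*|)} .
\]
There is $\eps_*>0$ such that, for every $\eps\in(0,\eps_*]$,
\begin{equation}\label{eq:time}
\plim_{n,d\to\infty}\frac{\tau_\eps}{T_d}=1,\qquad \|\bTh(\tau_\eps)\|=O_P(1).
\end{equation}
Moreover, for every $s\in(0,1)$,
\begin{equation}\label{eq:growth}
\|M(\lfloor sT_d\rfloor)\|=d^{-(1-s)/2+o_P(1)} .
\end{equation}
\item Suppose that $\cZ=\emptyset$. Then $\max_{t\le C\log d}\|M(t)\|\le d^{-1/2+o_P(1)}$ for every constant $C$.
\item Suppose that Assumption~\ref{ass:saddle} holds strictly and that $S_\infty(0)\succ0$. Then w.h.p.\ GD converges to a strict local minimizer of the risk, and $\sup_{t\ge0}\|M(t)\|\le Cd^{-1/2}(\log d)^2$.
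\end{enumerate}
\end{theorem}

\section{Consequences and discussion of main results}\label{sec:consequences}

\subsection{Comparison with the single-neuron and block-diagonal results}

For $m=1$ and $\lambda=0$, the equation $\det S_t(z)=0$ reads
\[
\det\Big(-zI_r+\E\Big[\frac{\delta G_t}{\delta+G_tA_t(z)}V_\rH V_\rH^\sT\Big]\Big)=0 .
\]
This is the outlier equation of \cite[Theorem 1]{MW26}, and the trace of \eqref{eq:overlap} is their overlap formula. The proof of Theorem~\ref{thm:hessian} applies unchanged if the weight $G$ is replaced by any bounded continuous symmetric matrix function, so it also covers their diagonal blocks. Beyond this, Theorem~\ref{thm:hessian} keeps the interactions between neurons, needs no convexity of $\ell$, and treats outliers of either sign, including those in gaps of the bulk.

The threshold $\delta_{\sf NN}$ of \cite{MW26} is the infimum of the $\delta$ at which their large-time equation has a negative solution below the bulk. Since the law of $G_\infty$ changes with $\delta$, we do not presume that these $\delta$ form a half-line. Theorem~\ref{thm:main} applies to each $\delta$ separately. When $m=1$, $\lambda=0$ and they do form a half-line, it shows that $\delta_{\sf NN}$ separates learning from its absence in logarithmic time, among the $\delta$ that satisfy our assumptions.

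\subsection{Grokking}

Montanari and Wang relate the delay in grokking to the size of the outlier. Theorem~\ref{thm:main} gives the length of the plateau to leading order. It depends on the model only through $z_*$, and behaves like $\log d/(2\eta|z_*|)$ as the outlier approaches zero.

\subsection{The assumptions on the first phase}

Assumption~\ref{ass:saddle}(a) plays the role of Assumption 3 of \cite{MW26}, which asks that $V(t)$ converge in $L^2$ and is used there to define the large-time equation. The two are equivalent when $\delta>1$, because the singular values of the normalized data matrix are then bounded above and below.

Assumption~\ref{ass:saddle}(b) is additional. It formalizes the picture in \cite{MW26} of a saddle that can only be left along hard directions. Without it, GD could first leave in another direction, and the Hessian at this saddle would no longer be the relevant one. We allow the bulk to touch zero because such marginal states are the ones predicted for phase retrieval in \cite{SBC20,BBC25}.

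\section{Examples}\label{sec:examples}

The claims of this section are proved in Appendix~\ref{app:examples}.

\subsection{Large sampling ratios}

Consider GD on the population risk, started from orthonormal columns orthogonal to $\bTh_*$. By rotation invariance this is a finite-dimensional recursion that does not depend on $d$.

\begin{proposition}\label{prop:large}
Let Assumption~\ref{ass:reg} hold, with $\eta(\lambda+G_{\max})<1$. Suppose that population GD converges to a matrix $\overline\bTh$ with columns in the latent space. Put $\overline G:=G(\overline\bTh{}^\sT\bx,y)$. Suppose that $\lambda+\E\overline G$ and $\lambda+\E[\overline G\otimes V_\rE V_\rE^\sT]$ are positive definite, and that $\lambda+\E[\overline G\otimes V_\rH V_\rH^\sT]$ has a negative eigenvalue. Then, for all large $\delta$, Assumption~\ref{ass:saddle} holds strictly and $\cZ\neq\emptyset$.
\end{proposition}

For instance, take phase retrieval, $y=V_*^2$, with $\lambda=0$ and one neuron $a\sqrt{1+v^2}$. Use the smoothed Huber loss $\ell(y,f)=\psi(f-y)$, where $\psi(u)=\sqrt{1+u^2}-1$. The proposition applies for all $a$ in a nonempty open interval.

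\subsection{A sharp transition with weight decay}\label{sec:decay}

Take $m=k=1$, $y=V_*^2$ and $L(v,y)=-\mathcal T(y)\log\cosh v$, with $\mathcal T(y)=|y|/(1+|y|)$. Let $\lambda_{\rm bulk}$ be the right edge of the limiting spectrum of $\bs T_n:=n^{-1}\sum_i\mathcal T(y_i)\bx_i\bx_i^\sT$. Fix any $\delta$ for which the top eigenvalue has a limit $\lambda_{\rm top}>\lambda_{\rm bulk}$; see \cite{LL20,MM19}. Let $\eta\Lambda<1$.

Assumption~\ref{ass:saddle} then holds for every $\lambda\ge\lambda_{\rm bulk}$. For $\lambda_{\rm bulk}\le\lambda<\lambda_{\rm top}$, Theorem~\ref{thm:main}(a) applies with $z_*=\lambda-\lambda_{\rm top}$. For $\lambda>\lambda_{\rm top}$, part (c) applies and GD never learns. At $\lambda=\lambda_{\rm bulk}$ the bulk touches zero. Thus both phases occur, and so does the marginal case.

\section{Outline of the proofs}\label{sec:outline}

\subsection{Step 1: Removing the hard coordinates}

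We compare GD with the trajectory $\bTh^\circ(t)$ constrained to $\ker\bP$. This trajectory sees the hard coordinates of the data only through the labels. Conditionally on what it sees, those coordinates are independent and centered. Theorem~\ref{thm:hessian} then follows from a Schur complement. The same observation shows that $\bTh^\circ$ solves the GD recursion up to an error of about $d^{-1/2}$ per step.

\subsection{Step 2: From one point to a ball}

The Hessian is not continuous in operator norm, uniformly in $d$. A displacement of size $d^{-1/2}$ along one sample can already change it by a constant. In a small ball, however, only a small fraction of the weights can change appreciably. We prove a restricted isometry property for the resolvent on all small sets of samples, and deduce that such changes create no new negative curvature. The radius of the ball does not shrink as $t\to\infty$.

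\subsection{Step 3: Logarithmic times}

Without a spectral gap, convergence of DMFT does not directly confine $\bTh^\circ$ for $\log d$ steps. We introduce a version of DMFT regularized at level $\gamma$, and realize it in dimension $d$ as an approximate GD trajectory with error $O(\gamma)$ per step. We use this construction twice. With $\gamma$ fixed and $d\to\infty$, it shows that the regularized DMFT stays near the saddle for a long time. With $\gamma=d^{-1/20}$, it transfers this deterministic fact to $\bTh^\circ$.

\subsection{Step 4: Escape}

In the ball, differences of trajectories that lie in a cone around the lowest eigenspace grow at a rate close to $1+\eta|z_*|$. We pull an unstable direction back to time zero. The trapped initializations meet each line in that direction in a very short set, while the initialization fluctuates along the line on the scale $d^{-1/2}$. This gives the sharp escape time.

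\section{Discussion and conclusions}\label{sec:discussion}

The matrix $S_t(z)$ describes the informative spectrum of the Hessian at every fixed width. Under Assumption~\ref{ass:saddle}, its large-time limit decides whether GD finds the hard subspace in logarithmic time, and when. Three questions are not settled here.
\begin{enumerate}[label=$(\roman*)$]
\item We do not verify Assumption~\ref{ass:saddle} for the experiments of \cite{MW26}. Those also use the Huber loss, which is not twice differentiable, and step sizes that need not satisfy $\eta\Lambda<1$. A first phase that never converges is outside our analysis.
\item We prove that the overlap reaches a positive constant. We do not describe the trajectory afterwards.
\item In the marginal case with $\cZ=\emptyset$, we do not exclude learning on longer time scales.
\end{enumerate}

\appendix

\section{Technical tools}

Write the data matrix as $\bX=[\bZ_\rH,\bZ_\rE,\bX_1]$, with $r$, $k-r$ and $p:=d-k$ columns. The block $\bX_1$ is independent of the labels. Put $\sX:=\bX/\sqrt n$ and $\sX_\perp:=[\bZ_\rE,\bX_1]/\sqrt n$. We work on the event that these matrices, and the Gaussian copies introduced below, have norm at most $1+\delta^{-1/2}+o(1)$. We write $\bTh(0)=\mathcal N(\bGa)$, where $\bGa$ has i.i.d.\ $\mathsf N(0,1/d)$ entries and $\mathcal N$ normalizes the columns.

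A \emph{weight} is a block-diagonal operator $\bG=\diag(G_1,\dots,G_n)$ on $\R^{n\times m}$, with symmetric blocks of norm at most $G_{\max}$. The weight $\bG(\bTh)$ has blocks $G_i(\bTh):=G(\bTh^\sT\bx_i,y_i)$, and $\bG(t):=\bG(\bTh(t))$. Thus $\bH(\bTh)=\lambda+\sX^\sT\bG(\bTh)\sX$. Two weights are \emph{$\beta$-close} if $\|G_i-G_i'\|\le\beta$ outside an exceptional set of at most $\beta n$ indices. In that case
\begin{equation}\label{eq:close}
\|(\bG-\bG')\bb\|\le\beta\|\bb\|+2G_{\max}\max_{|J|\le\beta n}\|\bb_J\| .
\end{equation}
Finally, $B_t(\eps)$ is the closed ball of radius $\eps$ around $\bTh(t)$, and $\Phi:=\mathrm{id}-\eta\nabla\Risk$.

\subsection{Gaussian conditioning and state evolution}

We use two standard results.

\paragraph{Conditioning \cite{Bol14,BM11}.}
Suppose that a standard Gaussian matrix $\bY$ is queried through finitely many products $\bY\ba_l$ and $\bY^\sT\bb_l$. Each query may depend on the earlier answers and on randomness independent of $\bY$. The \emph{transcript} consists of this randomness and the answers. Let $\sP_a,\sP_b$ project onto the spans of the queries, and let $\bY'$ be an independent copy of $\bY$. Given the transcript, $\sP_b^\perp\bY\sP_a^\perp$ has the law of $\sP_b^\perp\bY'\sP_a^\perp$. Hence $\widetilde\bY:=\bY'+\sP_b^\perp(\bY-\bY')\sP_a^\perp$ is standard Gaussian and independent of the transcript, and
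\begin{equation}\label{eq:cond}
\bY-\widetilde\bY=\sP_b(\bY-\bY')+\sP_b^\perp(\bY-\bY')\sP_a .
\end{equation}
We apply this to $\bY=\bX_1$, and replace the latent columns by fresh Gaussian columns. This gives a normalized Gaussian matrix $\widetilde\sX$, independent of the transcript, that differs from $\sX$ (or from $\sX_\perp$) by a matrix of bounded rank.

\paragraph{State evolution \cite{BM11,CMW20,Yan20}.}
A \emph{program} is a finite list of vectors in $\R^n$ and $\R^p$, each of one of three kinds:
\begin{itemize}[nosep]
\item an input: a column of $\bZ_\rH$ or $\bZ_\rE$, the noise vector, the last $p$ entries of a column of $\sqrt d\,\bGa$, or a fresh standard Gaussian vector;
\item a product $\bX_1\ba/\sqrt p$ or $\bX_1^\sT\bb/\sqrt n$ with an earlier vector;
\item a fixed continuous function of at most linear growth, applied entrywise to earlier vectors of equal length.
\end{itemize}
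The joint empirical law of the entries of the vectors in $\R^n$ converges in $W_2$, in probability, to a deterministic limit. The same holds in $\R^p$. In this generality, the statement and the form \eqref{eq:dmft} follow from the master theorem of \cite{Yan20}.

\subsection{Regular vectors}

Call $\bb\in\R^n$ \emph{explicit} if $\sqrt n\,\bb$ belongs to a program. Call $\bu\in\R^d$ explicit if its first $k$ entries are constants and the remaining ones, multiplied by $\sqrt p$, form a vector of a program. A family of random vectors $(\bu_t)_{t\ge0}$ is \emph{regular} if for every $\omega>0$ there is one explicit $\bu$ with $\|\bu_t-\bu\|\le\omega$ eventually. A vector that does not depend on $t$ is a special case. We apply these terms to matrices column by column, and to complex vectors through their real and imaginary parts.

Regular families are closed under uniform approximation, and under linear combinations whose coefficients converge to constants. They are also closed under $\bP^\sT\bP$, $\sX$ and $\sX^\sT$; for the last one, the first $k$ entries converge by state evolution. Since $F$ is Lipschitz in $v$, induction shows that each iterate $\bTh(s)$ is regular.

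\begin{lemma}\label{lem:regular}
Let Assumption~\ref{ass:saddle}(a) hold. Let $\bb_t\in\R^{n\times m}$ and $\bu_t\in\R^{d\times m}$ be regular, and let $\phi$ be continuous on a neighborhood of $[-\Lambda,\Lambda]$.
\begin{enumerate}[label=(\roman*)]
\item For every $\omega>0$ there is $\beta>0$ with $\max_{|J|\le\beta n}\|(\bb_t)_J\|\le\omega$ eventually.
\item For every $\beta>0$ there is $\eps>0$ such that, eventually, $\bG(\bTh)$ is $\beta$-close to $\bG(t)$ for all $\bTh\in B_t(\eps)$.
\item The families $\bG(t)\bb_t$ and $\phi(\bH(t))\bu_t$ are regular. So is $\phi(\bH_\perp(t))\bu_t$ if $\bu_t\in\ker\bP$.
\item For every $\omega>0$ there is $\eps>0$ such that, eventually,
\[
\sup_{\bTh\in B_t(\eps)}\|\phi(\bH(\bTh))\bu_t-\phi(\bH(t))\bu_t\|\le\omega .
\]
\end{enumerate}
If $\bTh(t)$ is replaced throughout by a fixed iterate $\bTh(s)$, these statements hold without Assumption~\ref{ass:saddle}.
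\end{lemma}

\begin{proof}
We only use that the family $(\bTh(t))_t$ is regular, which is true in both cases.

(i) Convergence in $W_2$ implies uniform integrability of the squared entries. This proves the claim for explicit vectors, and the general case follows by approximation.

(ii) The norms $\|\bTh(t)\|$ are eventually bounded by one constant. So a fixed compact set contains $(\bTh(t)^\sT\bx_i,y_i)$ for all but $\beta n/2$ indices. By uniform continuity near that set, there is $\varrho>0$ such that moving the first argument by at most $\varrho$ changes $G$ by at most $\beta$. For $\bTh\in B_t(\eps)$, at most $Cn\eps^2/\varrho^2$ indices have $\|(\bTh-\bTh(t))^\sT\bx_i\|>\varrho$.

(iii) Approximate $\bb_t$ and $\bTh(t)$ by explicit $\bb$ and $\bTh$. Then $\bG(\bTh)\bb$ is explicit, and it approximates $\bG(t)\bb_t$ by (i), (ii) and \eqref{eq:close}. Hence $\bH(t)$ and $\bH_\perp(t)$ preserve regularity. So do polynomials in them, and then continuous functions by the Weierstrass theorem.

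(iv) For $\phi(x)=x$, apply (i), (ii) and \eqref{eq:close} to $\sX\bu_t$. For powers, use (iii) and
\[
\bH(\bTh)^j-\bH(t)^j=\sum_{l<j}\bH(\bTh)^{j-1-l}\big(\bH(\bTh)-\bH(t)\big)\bH(t)^l .
\]
Conclude by polynomial approximation.
\end{proof}

\subsection{Independent weights and proof of Lemma \ref{lem:dyson}}\label{app:indep}

For a matrix $\mathsf Y$ with $n$ rows and a weight $\bG$, define
\[
\bK[\mathsf Y,\bG](z):=\mathsf Y(\lambda-z+\mathsf Y^\sT\bG\mathsf Y)^{-1}\mathsf Y^\sT .
\]
We view it as an $n\times n$ array of $m\times m$ blocks.

\begin{lemma}\label{lem:rip}
Let $\sqrt n\,\widetilde\sX\in\R^{n\times d'}$ be standard Gaussian, with $d-k\le d'\le d$. Let $\bG$ be an independent weight whose blocks have an empirical law converging to $\nu$ in probability. Then the empirical spectral distribution of $\lambda+\widetilde\sX^\sT\bG\widetilde\sX$ converges to $\mu_\nu$.

Moreover, for $z\in\mathbb H$ and $\omega>0$ there is $\beta>0$, \emph{not depending on $\nu$}, with the following property. W.h.p., for all $|J|\le\beta n$ and all weights $\bG'$ that are $\beta$-close to $\bG$,
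\[
\big\|\bK[\widetilde\sX,\bG'](z)_{JJ}-\diag\big(K_\nu(z,G_i')\big)_{i\in J}\big\|\le\omega .
\]
\end{lemma}

\begin{proof}[Proof of Lemmas~\ref{lem:rip} and~\ref{lem:dyson}]
Constants here may depend on $z$ but not on $\nu$. Let $\bR$ be the resolvent of $\lambda+\widetilde\sX^\sT\bG\widetilde\sX$ at $z$, and let $A_n\in\mathbb C^{m\times m}$ be its normalized partial trace over $\R^{d'}$. The spectrum is bounded, so $\operatorname{Im}A_n\succeq c$. It follows that $A_n^{-1}$ and $(\delta A_n^{-1}+G)^{-1}$ are bounded, uniformly over real symmetric $G$.

\emph{Step I. A uniform estimate.} Fix $J$ with $|J|\le2\beta n$. Let $\bR^J$ be the resolvent with the blocks in $J$ set to zero. It is independent of $\widetilde\sX_J$. Its normalized partial trace $A^J$ equals $A_n+O(\beta)$, since $\bR-\bR^J$ has rank at most $m|J|$.

For unit $\bb,\bb'\in\R^{J\times m}$, the quantity $\langle\bb,\widetilde\sX_J\bR^J\widetilde\sX_J^\sT\bb'\rangle$ is a quadratic form in standard Gaussian variables. Its matrix has norm $O(1/n)$ and rank $O(n)$, and its conditional mean is $(d'/n)\sum_ib_i^\sT A^Jb_i'$. By the Hanson--Wright inequality \cite{Ver18}, it deviates by more than $u\le1$ with probability at most $Ce^{-cnu^2}$. The choices of $J$, and of $\bb,\bb'$ in $1/4$-nets, number at most $e^{Cn\beta\log(e/\beta)}$. Put $\beta':=\sqrt{\beta\log(e/\beta)}$. A union bound gives, w.h.p.\ for all such $J$,
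\[
\widetilde\sX_J\bR^J\widetilde\sX_J^\sT=\diag(A_n/\delta)+O(\beta').
\]

Given $\bG'$, enlarge $J$ so that it contains the exceptional set. Let $\bK_0$ be the left side above, with $\bG'$ in place of $\bG$ outside $J$. This substitution changes it by $O(\beta)$. The resolvent identity gives $\bK[\widetilde\sX,\bG']_{JJ}(\bI+\bG'_{JJ}\bK_0)=\bK_0$. Therefore
\begin{equation}\label{eq:rip0}
\bK[\widetilde\sX,\bG']_{JJ}=\diag\big((\delta A_n^{-1}+G_i')^{-1}\big)_{i\in J}+O(\beta'),
\end{equation}
and the same bound holds for principal submatrices.

\emph{Step II. The Dyson equation.} The partial trace of $(\lambda-z)\bR+\widetilde\sX^\sT\bG\widetilde\sX\bR=\bI$ reads
\[
(\lambda-z)A_n+\frac1{d'}\sum_iG_i\bK[\widetilde\sX,\bG]_{ii}=I_m .
\]
Insert \eqref{eq:rip0} for singletons and let $\beta\to0$. Every subsequential limit in law of the matrix-valued measures behind $A_n$ then solves \eqref{eq:dyson}. Taking i.i.d.\ blocks with law $\nu$ proves existence.

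For large $\operatorname{Im}z$, the inverse of the right side of \eqref{eq:dyson} is a contraction in $A$ on $\{G_{\max}\|A\|\le\delta/2\}$. This set contains the value at $z$ of every Stieltjes transform of mass $I_m$. Uniqueness follows by analyticity, and continuity in $\nu$ follows from uniqueness and compactness. Thus $A_n\to A_\nu$, which with \eqref{eq:rip0} proves Lemma~\ref{lem:rip} and Lemma~\ref{lem:dyson}(a).

\emph{Step III. Lemma~\ref{lem:dyson}(b).} Let $\chi\ge0$ be continuous with $\int\chi\,\mathrm d\nu=1$. Then $n^{-1}\sum_i\chi(G_i)\bK[\widetilde\sX,\bG]_{ii}$ is the Stieltjes transform of a matrix-valued measure whose mass tends to $I_m/\delta$. Since $\|\widetilde\sX\|\le C$, the trace of this measure is at most $C\|\chi\|_\infty$ times the empirical spectral distribution. In the limit, $\int\chi(G)K_\nu(z,G)\nu(\mathrm dG)$ is the Stieltjes transform of a measure of mass $I_m/\delta$ supported in $\supp\mu_\nu$. Now let $\chi$ concentrate at a given point of $\supp\nu$.
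\end{proof}

\subsection{The support of the weights}

\begin{lemma}\label{lem:support}
If $\eta\Lambda<1$, then $Q_t\succ0$. If $Q_t\succ0$, then $G_i(\bTh)\in\supp\nu_t$ for all $i$ and all $\bTh$.
\end{lemma}

\begin{proof}
Starting GD from $\bGa$ in place of $\mathcal N(\bGa)$ does not change $Q_t$. If $\eta\Lambda<1$, then $\Phi$ is injective and its Jacobian determinant is at least $c^{md}$. So, given the data, $\Phi^t(\bGa)$ has density at most $C^dd^{md/2}$. For a unit vector $v\in\R^m$, the set $\{\|\bTh\|\le C,\ \|\bTh_1v\|\le\eps\}$ has volume at most $\eps^pC^dd^{-md/2}$. For small $\eps$ its probability tends to zero, and so $v^\sT Q_tv\ge\eps^2$.

Suppose that $Q_t\succ0$. Write each $W(s)$, $s<t$, as a linear function of $(W(t),V_*)$ plus an independent centered Gaussian residual. By \eqref{eq:dmft}, $V(t)-W(t)$ is a bounded continuous function of $(W(t),V_*,\xi)$ and the residuals. The triple has full support, and zero is in the support of the residuals. A bounded continuous perturbation of the identity of $\R^m$ is onto, by Brouwer's theorem. Hence $(V(t),V_*,\xi)$ has full support, and $\supp\nu_t$ contains every value $G(v,h(v_*,\xi))$.
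\end{proof}

\section{Proof of Theorem \ref{thm:hessian}}

\subsection{The constrained trajectory}

Define $\Phi^\circ:=(\bI-\bP^\sT\bP)\Phi$ on $\ker\bP$, and
\[
\bTh^\circ(0):=(\bI-\bP^\sT\bP)\bTh(0),\qquad\bTh^\circ(t+1):=\Phi^\circ(\bTh^\circ(t)).
\]
This trajectory is measurable with respect to $\cG:=\sigma(\sX_\perp,y_1,\dots,y_n,\bTh(0))$. Given $\cG$, the rows $z_i$ of $\bZ_\rH$ are independent, and they are centered by Assumption~\ref{ass:reg}(b).

Let $\bD(t):=\bTh(t)-\bTh^\circ(t)$, so that $M(t)=\bP\bD(t)$. Then
\begin{equation}\label{eq:D}
\bD(t+1)=(\bI-\eta\overline\bH(t))\bD(t)+\bs f(t),\qquad
\bs f(t):=-\frac\eta n\,\bP^\sT\sum_iz_iF(\bTh^\circ(t)^\sT\bx_i,y_i)^\sT ,
\end{equation}
where $\overline\bH(t)$ is the average of the Hessian over the segment from $\bTh^\circ(t)$ to $\bTh(t)$. Conditioning on $\cG$ gives $\E\|\bs f(t)\|^2\le C/n$ for all $t$. By Markov's inequality and a union bound, w.h.p.
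\begin{equation}\label{eq:force}
\|\bD(0)\|\le\err,\qquad\max_{t\le(\log d)^2}\|\bs f(t)\|\le\err,\qquad\text{where }\err:=d^{-1/2}(\log d)^2 .
\end{equation}
In particular $\|\bD(t)\|\le C_t\err$ for each fixed $t$.

We record a consequence for later use.

\begin{lemma}\label{lem:blind}
Let $\bu\in\R^{d\times m}$ have $j$-th column $\bs\theta_j(0)$ and all other columns zero. For fixed times $s_1,\dots,s_l$ and continuous functions $\phi_1,\dots,\phi_l$,
\[
\bP\phi_1(\bH(s_1))\cdots\phi_l(\bH(s_l))\bu=o_P(1).
\]
\end{lemma}

\begin{proof}
Consider the class of regular vectors that lie within $o_P(1)$ of a $\cG$-measurable $\bu^\circ\in\ker\bP$. It contains $\bu$. For any such $\bu^\circ$, the vector $\bb:=\bG(\bTh^\circ(s))\sX\bu^\circ$ is $\cG$-measurable, and $\bP\bH(\bTh^\circ(s))\bu^\circ=\bZ_\rH^\sT\bb/\sqrt n$. The conditional second moment of the latter is at most $\|\bb\|^2\max_i\E[\|z_i\|^2\mid\cG]/n=o_P(1)$. With Lemma~\ref{lem:regular}(iii), (iv), this shows that the class is invariant under $\bH(s)$. The claim follows for polynomials, and then in general by approximation.
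\end{proof}

\subsection{Part (a)}

Condition on the queries that produce $\bX\bTh(t)$. Then $\bH(t)$ differs by a matrix of bounded rank from
\begin{equation}\label{eq:Htilde}
\widetilde\bH:=\lambda+\widetilde\sX^\sT\bG(t)\widetilde\sX ,
\end{equation}
with $\widetilde\sX$ independent of $\bG(t)$. The first claim follows from Lemma~\ref{lem:rip} and interlacing.

Fix $z\in\mathbb H$. The Stieltjes transform of $\pi_{n,t}$ is $\bP(\bH(t)-z)^{-1}\bP^\sT$. By Lemma~\ref{lem:regular}(iv), replacing $\bTh(t)$ with $\bTh^\circ(t)$ changes it by $o_P(1)$. Write $\bG^\circ:=\bG(\bTh^\circ(t))$ and $\bs B:=\bG^\circ-\bG^\circ\bK[\sX_\perp,\bG^\circ]\bG^\circ$. The Schur complement formula gives
\begin{equation}\label{eq:schur}
\big(\bP(\bH(\bTh^\circ(t))-z)^{-1}\bP^\sT\big)^{-1}=\lambda-z+\frac1n\sum_{i,j}\bs B_{ij}\otimes z_iz_j^\sT .
\end{equation}

The operator $\bs B$ is bounded and $\cG$-measurable. Put $s_i:=\E[\|z_i\|^2\mid\cG]$. The contribution of the terms $i\ne j$ has conditional second moment at most
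\[
\frac C{n^2}\sum_{i\ne j}\|\bs B_{ij}\|^2(s_i^2+s_j^2)\le\frac{C\|\bs B\|^2}{n^2}\sum_is_i^2=o_P(1).
\]
For the diagonal terms, condition on the queries of the constrained trajectory. The difference $\bK[\sX_\perp,\bG^\circ]-\bK[\widetilde\sX,\bG^\circ]$ has bounded rank and norm, hence bounded Frobenius norm. Lemma~\ref{lem:rip} therefore gives
\[
\frac1n\sum_i\big\|\bs B_{ii}-G_i^\circ+G_i^\circ K_t(z,G_i^\circ)G_i^\circ\big\|^2=o_P(1).
\]
The empirical law of $(G_i^\circ,z_i)$ tends to that of $(G_t,V_\rH)$ in $W_2$. By Cauchy--Schwarz, \eqref{eq:schur} converges to $S_t(z)$. This limit is invertible because $\operatorname{Im}S_t(z)\preceq-\operatorname{Im}z$. Part (a) follows.

\subsection{Parts (b) and (c)}

Outside $\supp\mu_t$, the function $S_t^{-1}$ is analytic except at the zeros of $\det S_t$. Since $S_t'(x)\preceq-I$, block inversion with respect to $\ker S_t(x)$ gives
\[
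S_t(z)^{-1}=\frac{N(-N^\sT S_t'(x)N)^{-1}N^\sT}{x-z}+O(1)\qquad\text{as }z\to x .
\]
So $\pi_t$ has this atom at $x$ and no other mass nearby, which proves \eqref{eq:overlap}. The limit has rank $q$, so the interval contains at least $q$ eigenvalues.

Suppose that $\bH_\perp(t)$ has no eigenvalue within $\eps_1$ of $x$, and let $\eps\le\eps_1/2$. Let $\bu$ be a unit vector in the spectral subspace of the interval, and $\bu_\perp$ its projection on $\ker\bP$. Projecting $(\bH(t)-x)\bu$ on $\ker\bP$ gives $\eps_1\|\bu_\perp\|\le\eps+C\|\bP\bu\|$, and hence $\|\bP\bu\|\ge c$. The dimension of this subspace is then the rank of $\pi_{n,t}([x-\eps,x+\eps])$, whose nonzero eigenvalues are at least $c^2$. By \eqref{eq:overlap} it equals $q$ w.h.p.

For the bound under $Q_t\succ0$ we use strong asymptotic freeness \cite{Mal12,CM14,FSW21}, in the following form. Suppose that a family of deterministic symmetric matrices converges strongly, that is, the normalized traces and norms of all polynomials converge to those of a limit family. Take a self-adjoint polynomial, with matrix coefficients, in this family and an independent GOE matrix. Then w.h.p.\ its spectrum lies in any given neighborhood of the support of its limiting spectral distribution.

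Realize $\widetilde\sX$, up to scaling, as the off-diagonal block of a GOE matrix of size $n+d$. Then $\widetilde\bH\oplus C\bI$ is such a polynomial in this matrix, a coordinate projector, and the diagonal matrices formed by the entries of the blocks $G_i(t)$. By Lemma~\ref{lem:support} all blocks lie in $\supp\nu_t$. So this commuting family converges strongly along any subsequence on which its empirical law converges almost surely. Taking $C$ large, we find that w.h.p.\ $\widetilde\bH$ has no eigenvalue near $x$. Since $\bH(t)-\widetilde\bH$ has bounded rank, part (b) is proved.

Under the hypothesis of (c), $S_t^{-1}$ is analytic and bounded on $(-\infty,c_t)$. Hence $\pi_t((-\infty,c_t))=0$, and $\pi_t(\{c_t\})=\lim_{x\uparrow c_t}(c_t-x)S_t(x)^{-1}=0$. For each $\eps>0$ we have $\lambda_{l_d}\le c_t+\eps$ w.h.p. The sum in (c) is thus at most $\operatorname{Tr}\pi_t((-\infty,c_t+\eps])+o_P(1)$. Let $\eps\to0$. \qed

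\section{Proof of Theorem \ref{thm:main}}

The hypotheses of Theorem~\ref{thm:main} are in force throughout this appendix.

\subsection{Stability in a ball of fixed radius}

\begin{proposition}\label{prop:robust}
Suppose that $\bH_\perp(t)\succeq x_0$ eventually, and let $x<x_0$. There is $\eps>0$ such that, eventually, $\bH_\perp(\bTh)\succeq x$ for all $\bTh\in B_t(\eps)$.
\end{proposition}

\begin{proof}
Write $\bK(z):=\bK[\sX_\perp,\bG(t)](z)$, and fix $x_1\in(x,x_0)$. We first prove the following claim, for $z\in\mathbb H$ and for $z=x_1$: for every $\omega>0$ there is $\beta>0$ such that, eventually,
\begin{equation}\label{eq:rip}
\max_{|J|\le\beta n}\big\|\bK(z)_{JJ}-\diag\big(K_t(z,G_i(t))\big)_{i\in J}\big\|\le\omega .
\end{equation}

\emph{Step I. Complex $z$.} Let $\beta_0$ be given by Lemma~\ref{lem:rip} for the error $\omega/3$. Take the program that produces $\bTh(t_1)$ and $\bX\bTh(t_1)$, for a large fixed $t_1$. Add to each of its queries an independent Gaussian vector of small variance. The limiting Gram matrices of the queries are now nonsingular. Since $F$ is Lipschitz, the new program produces an explicit $\widehat\bTh$ as close to $\bTh(t_1)$ as we wish, with $\bX\widehat\bTh$ in its transcript.

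Let $\hat\nu$ be the limiting law of the blocks of $\bG(\widehat\bTh)$. By Assumption~\ref{ass:saddle}(a) and Lemma~\ref{lem:regular}(ii), we can arrange that $\bG(t)$ is eventually $\beta_0$-close to $\bG(\widehat\bTh)$. By the continuity in Lemma~\ref{lem:dyson}, we can also arrange that $\|K_{\hat\nu}(z,G)-K_t(z,G)\|\le\omega/3$ for all $\|G\|\le G_{\max}$ and all large $t$.

Condition on this program only, obtaining $\widetilde\sX$. Lemma~\ref{lem:rip} is uniform in $\bG'$, so it applies to $\bG'=\bG(t)$ even though $\bG(t)$ depends on $\widetilde\sX$. It gives \eqref{eq:rip} for $\widetilde\bK:=\bK[\widetilde\sX,\bG(t)](z)$, with error $2\omega/3$.

It remains to compare $\bK$ and $\widetilde\bK$. We claim that $\bDe:=\sX_\perp-\widetilde\sX$ is a finite sum $\sum_l\bb_l\ba_l^\sT$ with regular factors that do not depend on $t$. This is clear for the latent columns. For the others, use \eqref{eq:cond}. The Gram--Schmidt bases $\bu_l$ and $\bv_l$ of the right and left queries are regular, because the Gram matrices have nonsingular limits. So are $\bX_1\bu_l/\sqrt n$ and $\bX_1^\sT\bv_l/\sqrt n$. The vectors $\sP_b^\perp\bY'\bu_l$ and $\bY'^\sT\bv_l$ are within $O_P(1)$ of independent fresh Gaussian vectors, which are admissible inputs. This proves the claim about $\bDe$.

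Let $\bR,\widetilde\bR$ be the resolvents appearing in $\bK,\widetilde\bK$. Then
\[
\bK-\widetilde\bK=\sX_\perp\bR\bDe^\sT+\bDe\widetilde\bR\widetilde\sX^\sT-\sX_\perp\bR\big(\sX_\perp^\sT\bG(t)\bDe+\bDe^\sT\bG(t)\widetilde\sX\big)\widetilde\bR\widetilde\sX^\sT .
\]
This is a sum of rank-one operators, whose number does not depend on $t$. Their right factors are bounded. With $e_j$ the basis vectors of $\R^m$, their left factors are
\[
\bb_le_j^\sT,\qquad\sX_\perp\bR(\ba_le_j^\sT),\qquad\sX_\perp\bR\sX_\perp^\sT\bG(t)(\bb_le_j^\sT).
\]
These are regular by Lemma~\ref{lem:regular}(iii). By Lemma~\ref{lem:regular}(i), there is $\beta\le\beta_0$ such that eventually $\|(\bK-\widetilde\bK)_{JJ}\|\le\omega/3$ for all $|J|\le\beta n$.

\emph{Step II. Real $z$.} For large $t$ we have $\supp\mu_t\subseteq[x_0,\Lambda]$. By Lemmas~\ref{lem:dyson}(b) and~\ref{lem:support}, both terms in \eqref{eq:rip} are Stieltjes transforms of measures of bounded mass on $[x_0,\infty)$. They change by at most $Cu$ between $x_1+\mathrm iu$ and $x_1$, with $C$ independent of $t$. Taking $u$ small proves \eqref{eq:rip} at $z=x_1$.

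\emph{Step III. Changing the weights.} Put $A:=A_t(x_1)$, so that $A\succeq(\Lambda-x_1)^{-1}$. Lemma~\ref{lem:dyson}(b) gives, uniformly in large $t$,
\begin{equation}\label{eq:positive}
\delta(x_0-x_1)\preceq\delta A^{-1}+G\preceq C\qquad\text{for all }G\in\supp\nu_t .
\end{equation}
For small $\omega$ we may therefore invert \eqref{eq:rip}:
\[
(\bK(x_1)_{JJ})^{-1}=\diag(\delta A^{-1}+G_i(t))_{i\in J}+O(\omega).
\]
Choose $\eps$ by Lemma~\ref{lem:regular}(ii). For $\bTh\in B_t(\eps)$, let $J$ be the exceptional set and $\bs E:=\diag(G_i(\bTh)-G_i(t))_{i\in J}$. By Lemma~\ref{lem:support}, the bound \eqref{eq:positive} applies to each $G_i(\bTh)$. Thus $(\bK(x_1)_{JJ})^{-1}+\bs E\succeq0$ if $\omega$ is small.

Let $\bu\in\ker\bP$ be a unit vector, and $\bb:=(\sX\bu)_J$. Cauchy--Schwarz gives $\langle\bu,(\bH_\perp(t)-x_1)\bu\rangle\ge\langle\bb,(\bK(x_1)_{JJ})^{-1}\bb\rangle$. Consequently
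\[
\langle\bu,(\bH_\perp(\bTh)-x_1)\bu\rangle\ge\big\langle\bb,\big((\bK(x_1)_{JJ})^{-1}+\bs E\big)\bb\big\rangle-C\beta\ge-C\beta .
\]
We may decrease $\beta$, and with it $\eps$, so that $C\beta\le x_1-x$.
\end{proof}

We now pass to the full Hessian. If $\cZ\neq\emptyset$, let $2\Delta_*$ be the distance from $z_*$ to $(\cZ\setminus\{z_*\})\cup[0,\infty)$. Fix a continuous $\phi_*$ that equals one on $(-\infty,z_*+\Delta_*/2]$ and zero on $[z_*+\Delta_*,\infty)$.

\begin{lemma}\label{lem:full}
\begin{enumerate}[label=(\roman*)]
\item For every $\kappa>0$ there is $\eps>0$ such that, eventually, the spectrum of $\bH(\bTh)$ lies within $\kappa$ of $\cZ\cup[0,\infty)$ for all $\bTh\in B_t(\eps)$.
\item In the setting of Theorem~\ref{thm:main}(c), there are $\kappa,\eps>0$ such that eventually $\bH(\bTh)\succeq\kappa$ on $B_t(\eps)$.
\item Suppose that $\cZ\ne\emptyset$. There is $\alpha\in(0,1/2]$ such that, eventually, $\bPi:=\phi_*(\bH(t))$ is a projector and $\|\bP\bu\|\ge2\alpha\|\bu\|$ on its range. For every $\omega>0$ there is $\eps>0$ such that, eventually, every $\bH$ in the convex hull of $\{\bH(\bTh):\bTh\in B_t(\eps)\}$ satisfies
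\begin{equation}\label{eq:split}
\bH\succeq z_*-\omega,\qquad\|(\bH-z_*)\bPi\|\le\omega,\qquad\bPi^\perp\bH\bPi^\perp\succeq(z_*+\Delta_*)\bPi^\perp .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
We have $S_t\to S_\infty$ on $\mathbb H$. So $\pi_t$ converges to a measure $\pi_\infty$ with Stieltjes transform $S_\infty^{-1}$. As in the proof of Theorem~\ref{thm:hessian}(b), its restriction to $(-\infty,0)$ consists of nonzero atoms at the points of $\cZ$.

Suppose that $\bH_\perp\succeq x$ and that a unit vector $\bu$ has $\langle\bu,\bH\bu\rangle\le x'<x$. Expanding $\langle\bu,(\bH-x)\bu\rangle$ in blocks gives
\begin{equation}\label{eq:visible}
\|\bP\bu\|\ge\frac{x-x'}{3\|\bH-x\|}.
\end{equation}

(i) By Proposition~\ref{prop:robust}, we may assume that $\bH_\perp\succeq-\kappa/2$ on the ball. Let $\phi$ be continuous, zero on $\cZ\cup[0,\infty)$, and one at distance at least $\kappa$ from this set. A unit eigenvector $\bu$ violating the claim would satisfy, by \eqref{eq:visible},
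\[
c\kappa\le\|\bP\bu\|=\|\bP\phi(\bH(\bTh))\bu\|\le\|\phi(\bH(\bTh))\bP^\sT\| .
\]
By Lemma~\ref{lem:regular}(iv), for small $\eps$ the right side is at most $\|\phi(\bH(t))\bP^\sT\|+c\kappa/2$. The square of this last norm converges to $\|\int\phi^2\mathrm d\pi_t\|$, which tends to $\|\int\phi^2\mathrm d\pi_\infty\|=0$. This is a contradiction.

(ii) Choose $\kappa_1\in(0,\kappa_0)$ with $S_\infty(\kappa_1)\succ0$. By monotonicity, $\pi_\infty$ is supported in $[\kappa_1,\infty)$. Repeat the argument of (i) with this half-line.

(iii) Apply (i) with $\kappa<\Delta_*/2$. Then $\bPi_{\bTh}:=\phi_*(\bH(\bTh))$ is a projector. On its range $\bH(\bTh)$ is within $\kappa$ of $z_*$, and on its kernel $\bH(\bTh)\succeq z_*+3\Delta_*/2$. By \eqref{eq:visible}, $\|\bP\bu\|\ge2\alpha\|\bu\|$ on the range, with $\alpha$ depending only on $z_*$ and $\Lambda$.

Each unit vector in the range therefore has the form $\bPi_{\bTh}\bP^\sT w$ with $\|w\|\le1/(2\alpha)$. This bounds $\|\bPi^\perp\bPi_{\bTh}\|$ by $\|(\bPi_{\bTh}-\bPi)\bP^\sT\|/(2\alpha)$. The same bound holds with the two projectors exchanged, so
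\[
\|\bPi_{\bTh}-\bPi\|\le\alpha^{-1}\|(\bPi_{\bTh}-\bPi)\bP^\sT\| .
\]
By Lemma~\ref{lem:regular}(iv), this is as small as we wish for small $\eps$. Taking also $\kappa$ small gives \eqref{eq:split} for each $\bH(\bTh)$. The three conditions are convex in $\bH$.
\end{proof}

\subsection{The constrained trajectory on logarithmic time scales}

\begin{lemma}\label{lem:pseudo}
There are a constant $C_1$ and deterministic numbers $\mathsf d_\gamma(s,t)$, defined for $\gamma\in(0,1]$ and $s,t\ge0$ and not depending on $d$, with the following property. For any sequences $\gamma\in[d^{-1/20},1]$ and $T\le(\log d)^2$, one can construct $\widetilde\bTh(0),\dots,\widetilde\bTh(T)\in\ker\bP$, on an enlarged probability space, such that w.h.p.
\begin{equation}\label{eq:pseudo}
\|\widetilde\bTh(0)-\bTh^\circ(0)\|\le C_1\gamma,\qquad\max_{t<T}\|\widetilde\bTh(t+1)-\Phi^\circ(\widetilde\bTh(t))\|\le C_1\gamma ,
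\end{equation}
and $\max_{s,t\le T}\big|\,\|\widetilde\bTh(t)-\widetilde\bTh(s)\|-\mathsf d_\gamma(s,t)\big|=o_P(1)$.
\end{lemma}

\begin{proof}
\emph{Step I. Regularized DMFT.} In this proof low-dimensional random vectors are rows, and the subscripts $\le t$ and $<t$ denote concatenation over time. Let $\vartheta(0)$ and $g(t),g'(t)$, $t\ge0$, be independent standard Gaussian vectors in $\R^m$, independent of $(V_*,\xi)$. Let $\mathsf m(0)=0\in\R^{(k-r)\times m}$. Define recursively
\begin{equation}\label{eq:regDMFT}
\begin{aligned}
v(t)&=V_\rE\mathsf m(t)+g_{\le t}\mathsf a_t+\delta^{-1/2}F_{<t}\mathsf B_{t-1}^{-1}\E[g'^\sT_{<t}\vartheta(t)],\qquad F(t)=F(v(t),y),\\
U(t)&=\delta^{-1/2}g'_{\le t}\mathsf b_t+\vartheta_{\le t}\mathsf A_t^{-1}\E[g_{\le t}^\sT F(t)],\\
\vartheta(t+1)&=(1-\eta\lambda)\vartheta(t)-\eta U(t),\qquad
\mathsf m(t+1)=(1-\eta\lambda)\mathsf m(t)-\eta\E[V_\rE^\sT F(t)].
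\end{aligned}
\end{equation}
Here $\mathsf A_t,\mathsf B_t$ are the upper triangular Cholesky factors
\[
\mathsf A_t^\sT\mathsf A_t=\E[\vartheta_{\le t}^\sT\vartheta_{\le t}]+\gamma^2I,\qquad\mathsf B_t^\sT\mathsf B_t=\E[F_{\le t}^\sT F_{\le t}]+\gamma^2I,
\]
and $\mathsf a_t,\mathsf b_t$ are their last $m$ columns. Set
\[
\mathsf d_\gamma(s,t)^2:=\|\mathsf m(t)-\mathsf m(s)\|_F^2+\E\|\vartheta(t)-\vartheta(s)\|^2 .
\]

We need bounds that are not exponential in $t$. Since $F$ is bounded, $\|\mathsf b_t\|_F^2=\E\|F(t)\|^2+m\gamma^2\le C$. Bessel's inequality gives $\|\E[g_{\le t}^\sT F(t)]\|_F\le C$. The covariance of $\vartheta_{\le t}\mathsf A_t^{-1}$ is at most $I$. Therefore $\E\|U(t)\|^2\le C$. It follows that $\vartheta(t)$ is a Gaussian vector with $L^2$ norm at most $C(1+t)$, and $\|\mathsf m(t)\|_F\le Ct$, uniformly in $\gamma$.

\emph{Step II. Realization in dimension $d$.} Let $N:=m(T+1)$. Extend $\bX_1$ to a standard Gaussian matrix $\bY$ by adding $N$ rows and $N$ columns. Let $E_0,\dots,E_T$ be the consecutive blocks of $m$ columns of $I_N$.

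We construct matrices $\bg(t)\in\R^{(n+N)\times m}$ and $\bg'(t)\in\R^{(p+N)\times m}$ in turn. From them we form $\bs\vartheta(t),\bs U(t)\in\R^{p\times m}$ and $\bs V(t),\bF(t)\in\R^{n\times m}$ by applying \eqref{eq:regDMFT} row by row, \emph{with its deterministic coefficients}. Row $i$ of $\bs V(t)$ and $\bF(t)$ uses the latent coordinates and the label of sample $i$. The matrix $\bs\vartheta(0)$ consists of the last $p$ rows of $\sqrt d\,\bGa$. We query $\bY$ at
\[
\ba(t):=\begin{bmatrix}\bs\vartheta(t)/\sqrt p\\ \gamma E_t\end{bmatrix},\qquad
\bb(t):=\begin{bmatrix}\bF(t)/\sqrt n\\ \gamma E_t\end{bmatrix}.
\]
Let $\ba_{\le t}=\bu_{\le t}\widehat{\mathsf A}_t$ and $\bb_{\le t}=\bv_{\le t}\widehat{\mathsf B}_t$ be the QR decompositions. With fresh standard Gaussian matrices $\Omega(t),\Omega'(t)$, put
\[
\bg(t):=(\bI-\bv_{<t}\bv_{<t}^\sT)\bY\bu(t)+\bv_{<t}\Omega(t),\qquad
\bg'(t):=(\bI-\bu_{\le t}\bu_{\le t}^\sT)\bY^\sT\bv(t)+\bu_{\le t}\Omega'(t).
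\]
The order of the construction is $\ba(t),\bg(t),\bb(t),\bg'(t),\ba(t+1)$. By Gaussian conditioning, each $\bg(t)$ and $\bg'(t)$ is standard Gaussian and independent of everything constructed before it. So the rows, on each side, are \emph{exactly} i.i.d.\ copies of the process \eqref{eq:regDMFT}.

The definitions give $\bv(s')^\sT\bY\bu(s)=\bg'(s')^\sT\bu(s)$ for $s'<s$, and $\bv(s')^\sT\bY\bu(s)=\bv(s')^\sT\bg(s)$ for $s'\ge s$. In the complementary ranges, these two right sides are blocks of $\Omega'(s')^\sT$ and $\Omega(s)$. The matrices $\Omega,\Omega'$ have $O(N^2)$ entries in total. Hence, uniformly in $t\le T$,
\begin{equation}\label{eq:decomp}
\begin{aligned}
\bY\ba(t)&=\bg_{\le t}\,\bu_{\le t}^\sT\ba(t)+\bv_{<t}\,\bg'^\sT_{<t}\ba(t)+O_P(N)\|\ba(t)\|,\\
\bY^\sT\bb(t)&=\bg'_{\le t}\,\bv_{\le t}^\sT\bb(t)+\bu_{\le t}\,\bg_{\le t}^\sT\bb(t)+O_P(N)\|\bb(t)\| .
\end{aligned}
\end{equation}

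\emph{Step III. Errors.} The expectations in \eqref{eq:regDMFT}, and those defining $\mathsf A_t$ and $\mathsf B_t$, comprise $O(N^2)$ scalars. Each has an empirical version, which is an average of i.i.d.\ terms of variance at most $(\log d)^C$. By Chebyshev's inequality, w.h.p.\ the total Frobenius error is at most $d^{-2/5}$.

Differentiating $\Sigma=\mathsf A^\sT\mathsf A$ shows that $\mathsf A^{-\sT}(\mathrm d\Sigma)\mathsf A^{-1}$ is the sum of the triangular matrix $(\mathrm d\mathsf A)\mathsf A^{-1}$ and its transpose. So $\|(\mathrm d\mathsf A)\mathsf A^{-1}\|_F\le\gamma^{-2}\|\mathrm d\Sigma\|_F$ on the convex set $\{\Sigma\succeq\gamma^2I\}$. Thus $\widehat{\mathsf A}_t,\widehat{\mathsf B}_t$ and their inverses are within $(\log d)^C\gamma^{-3}d^{-2/5}$ of $\mathsf A_t,\mathsf B_t$ and their inverses. This quantity is $o(\gamma)$ for every $C$.

Take the first $n$, respectively $p$, rows of \eqref{eq:decomp} and divide by $\sqrt n$. On the left, the added columns and rows of $\bY$ contribute at most $C\gamma$, simultaneously for all $t$. On the right, replace empirical coefficients by deterministic ones, and use $p/n=\delta^{-1}+O(d^{-1/2})$. W.h.p., for all $t\le T$,
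\[
\frac1{\sqrt n}\Big\|\bZ_\rE\mathsf m(t)+\frac{\bX_1\bs\vartheta(t)}{\sqrt p}-\bs V(t)\Big\|\le C\gamma,\qquad
\Big\|\frac{\bX_1^\sT\bF(t)}n-\frac{\bs U(t)}{\sqrt p}\Big\|\le C\gamma ,
\]
with $C$ independent of $\gamma$ and $T$. Let $\widetilde\bTh(t)$ have row blocks $0$, $\mathsf m(t)$ and $\bs\vartheta(t)/\sqrt p$. The last display, the concentration of $\bZ_\rE^\sT\bF(t)/n$, and the Lipschitz continuity of $F$ give the second bound in \eqref{eq:pseudo}. The initial error is $O_P(d^{-1/2})$. The claim on distances follows from the concentration of $\bs\vartheta_{\le T}^\sT\bs\vartheta_{\le T}/p$.
\end{proof}

\begin{proposition}\label{prop:confine}
Fix $\eps>0$ and $C_0<\infty$. For every large enough $t_0$, w.h.p.\ $\bTh^\circ(t)\in B_{t_0}(\eps)$ for all $t_0\le t\le C_0\log d$.
\end{proposition}

\begin{proof}
Choose $\kappa>0$ with $C_0\eta\kappa<1/40$. After decreasing $\eps$, Proposition~\ref{prop:robust} gives $\bH_\perp\succeq-\kappa$ on $B_{t_0}(\eps)$ w.h.p., for all large $t_0$. Take $t_0$ so large that also $\plim\|\bTh(t)-\bTh(t_0)\|<\eps/8$ for every $t\ge t_0$. Since $\eta\Lambda<1$, the map $\Phi^\circ$ is $2$-Lipschitz, and it is $(1+\eta\kappa)$-Lipschitz on $B_{t_0}(\eps)\cap\ker\bP$.

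Call a pair $(\gamma,T)$, with $T\ge t_0$, \emph{admissible} if
\[
C_1\gamma\,2^{t_0}(T+1)(1+\eta\kappa)^T\le\eps/8 .
\]
For such a pair, \eqref{eq:pseudo} and induction on $t$ give the following implication. If \emph{either} $\bTh^\circ$ or $\widetilde\bTh$ stays in $B_{t_0}(\eps/2)$ during $[t_0,T]$, then $\|\widetilde\bTh(t)-\bTh^\circ(t)\|\le\eps/8$ for all $t\le T$. Indeed, the bound at a time $t\ge t_0$ puts both points in $B_{t_0}(\eps)$, where the better Lipschitz constant applies.

First fix an admissible pair and let $d\to\infty$. W.h.p.\ $\bTh^\circ$ stays in $B_{t_0}(\eps/8)$ during $[t_0,T]$. The implication and Lemma~\ref{lem:pseudo} then give
\begin{equation}\label{eq:deterministic}
\mathsf d_\gamma(t_0,t)\le3\eps/8\qquad\text{for }t_0\le t\le T .
\end{equation}
This is a deterministic statement, valid for every admissible pair.

Now take $\gamma=d^{-1/20}$ and $T=\lceil C_0\log d\rceil$, which is admissible for large $d$. By \eqref{eq:pseudo}, $\|\widetilde\bTh(t_0)-\bTh(t_0)\|=o_P(1)$. By \eqref{eq:deterministic} and Lemma~\ref{lem:pseudo}, w.h.p.\ $\widetilde\bTh$ stays in $B_{t_0}(\eps/2)$ during $[t_0,T]$. A second use of the implication completes the proof.
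\end{proof}

Define the exit time
\[
\bar\tau(\eps):=\inf\{t\ge0:\ \|\bD(t)\|\ge\eps/2\}.
\]
Apply Proposition~\ref{prop:confine} with $\eps/4$. For any $C_0$ and all large $t_0$, w.h.p.\ $\bar\tau(\eps)>t_0$ and
\begin{equation}\label{eq:inball}
\bTh(t),\ \bTh^\circ(t)\in B_{t_0}(3\eps/4)\qquad\text{whenever }t_0\le t<\bar\tau(\eps)\text{ and }t\le C_0\log d .
\end{equation}
At these times, Lemma~\ref{lem:full} controls the matrix $\overline\bH(t)$ in \eqref{eq:D}.

\subsection{Parts (b) and (c)}

Suppose that $\cZ=\emptyset$, and fix $C_0$ and a small $\kappa>0$. Take $\eps$ from Lemma~\ref{lem:full}(i). At the times in \eqref{eq:inball} we have $\|\bD(t+1)\|\le(1+\eta\kappa)\|\bD(t)\|+\err$. Hence
\[
\|\bD(t)\|\le C(t+1)\err(1+\eta\kappa)^t\le d^{-1/2+C_0\eta\kappa+o(1)}\qquad\text{for }t\le\min(\bar\tau(\eps),C_0\log d).
\]
The right side tends to zero, so $\bar\tau(\eps)>C_0\log d$. Since $\kappa$ is arbitrary, (b) follows.

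For (c), take $\kappa,\eps$ from Lemma~\ref{lem:full}(ii). On $B_{t_0}(\eps)$, both $\Phi$ and $\Phi^\circ$ contract distances by the factor $1-\eta\kappa$. By Assumption~\ref{ass:saddle}(a), for large $t_0$ the steps of both trajectories at time $t_0$ are shorter than $\eta\kappa\eps/4$. By induction, the steps decay geometrically and both trajectories remain in $B_{t_0}(\eps/2)$. In particular GD converges to a critical point with positive definite Hessian.

After time $\lfloor(\log d)^2\rfloor$, the constrained trajectory moves by less than $1/d$. So \eqref{eq:force} extends to $\sup_t\|\bs f(t)\|\le2\err$. Now \eqref{eq:D} gives $\|\bD(t+1)\|\le(1-\eta\kappa)\|\bD(t)\|+2\err$ for all $t\ge t_0$, which proves (c).

\subsection{An invariant cone and the exit time}

From now on $\cZ\neq\emptyset$. Set
\[
\rho:=1+\eta|z_*|,\qquad\rho_1:=\rho-4\eta\Delta_*/5>1,\qquad\omega_0:=\alpha\Delta_*/5 ,
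\]
and note that $\rho^{T_d}=\sqrt d$. Given $\omega\le\omega_0$, take $\eps$ and a large $t_0$ such that \eqref{eq:split} holds on $B_{t_0}(\eps)$ and \eqref{eq:inball} holds up to time $3T_d$. Any smaller $\eps$ is also allowed, at the cost of increasing $t_0$. Define
\[
\cC:=\{\bu:\ \|\bPi^\perp\bu\|\le\alpha\|\bPi\bu\|\}.
\]
By Lemma~\ref{lem:full}(iii),
\begin{equation}\label{eq:coneoverlap}
\|\bP\bu\|\ge\alpha\|\bPi\bu\|\ge\alpha\|\bu\|/2\qquad\text{for }\bu\in\cC .
\end{equation}

Let $\bu'=(\bI-\eta\bH)\bu+\bs f$, with $\bH$ as in \eqref{eq:split}. Since $\bI-\eta\bH\succeq0$, we have
\begin{align}
\|\bu'\|&\le(\rho+\eta\omega)\|\bu\|+\|\bs f\|,\label{eq:c1}\\
\|\bPi\bu'\|&\ge\rho\|\bPi\bu\|-\eta\omega\|\bu\|-\|\bs f\|,\label{eq:c2}\\
\|\bPi^\perp\bu'\|&\le(\rho-\eta\Delta_*)\|\bPi^\perp\bu\|+\eta\omega\|\bPi\bu\|+\|\bs f\| .\label{eq:c3}
\end{align}
The choice of $\omega_0$ ensures that $\alpha(\rho-\eta\Delta_*)+2\eta\omega\le\alpha(\rho-3\eta\omega)$ and $\rho-3\eta\omega>1$. So \eqref{eq:c2} and \eqref{eq:c3} give
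\begin{equation}\label{eq:cone}
\bu\in\cC,\ \ \|\bs f\|\le\eta\omega\|\bPi\bu\|\quad\Longrightarrow\quad\bu'\in\cC,\ \ \|\bPi\bu'\|\ge(\rho-3\eta\omega)\|\bPi\bu\| .
\end{equation}

\begin{lemma}\label{lem:exit}
For every $\zeta\in(0,1)$ and all small enough $\eps$, w.h.p.\ $\bar\tau(\eps)\le(1+\zeta)T_d$.
\end{lemma}

\begin{proof}
Choose $\omega\le\omega_0$ with $(\rho-3\eta\omega)^{1+\zeta}>\rho$, and then $\eps,t_0$ as above. Put $T:=\lfloor(1+\zeta)T_d\rfloor$ and $\Psi:=\Phi^{t_0}\circ\mathcal N$. Write
\[
\bGa=\sqrt{1-\varsigma^2}\,\bGa'+\varsigma\bGa'' ,
\]
where $\bGa',\bGa''$ are independent with the law of $\bGa$, and $\varsigma>0$ is a small constant chosen below. Primes refer to the trajectory started from $\mathcal N(\bGa')$. Jointly with the data, it has the same law as the original trajectory, whatever the value of $\varsigma$. Let $\mathcal U$ be the ball of radius $3\sqrt m\,\varsigma$ around $\bGa'$. W.h.p.\ it contains $\bGa$.

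\emph{Step I. Pulling back an unstable direction.} Fix $w$ with $w^\sT\pi_\infty(\{z_*\})w>0$. Define
\[
\bq_{t_0}:=\bPi'\bP^\sT w,\qquad\bq_s:=(\bI-\eta\bH'(s))^{-1}\bq_{s+1}\quad(0\le s<t_0).
\]
These vectors depend only on the data and $\bGa'$. They are regular, by Lemma~\ref{lem:regular}(iii) at fixed times. For large $t_0$, Theorem~\ref{thm:hessian}(a) gives $\|\bq_{t_0}\|\ge c$ w.h.p., and so $c\le\|\bq_0\|\le C$ with constants depending on $t_0$.

By Lemma~\ref{lem:blind}, each column of $\bq_0$ is asymptotically orthogonal to the corresponding column of $\bGa'$. Hence $\mathrm D\mathcal N(\widehat\bGa)\bq_0=\bq_0+O(\varsigma)+o_P(1)$, uniformly over $\widehat\bGa\in\mathcal U$. For $s\le t_0$, the point $\Phi^s(\mathcal N(\widehat\bGa))$ is within $C2^s\varsigma$ of $\bTh'(s)$. By Lemma~\ref{lem:regular}(iv), for $s<t_0$ the derivative of $\Phi$ at that point sends $\bq_s$ to $\bq_{s+1}$, up to an error that vanishes with $\varsigma$. By the chain rule we can fix $\varsigma$ so small that, w.h.p.,
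\begin{equation}\label{eq:pull}
\sup_{\widehat\bGa\in\mathcal U}\|\mathrm D\Psi(\widehat\bGa)\bq_0-\bq_{t_0}\|\le\frac\alpha2\|\bq_{t_0}\|,\qquad\|\bTh(t_0)-\bTh'(t_0)\|\le\frac\eps4 .
\end{equation}

\emph{Step II. Anti-concentration.} Condition on the data, on $\bGa'$, and on the component of $\bGa''$ orthogonal to $\bq_0$. Then $\bGa=\bGa_0+x\bq_0/\|\bq_0\|$, with $\bGa_0$ fixed and $x\sim\mathsf N(0,\varsigma^2/d)$. The first bound in \eqref{eq:pull}, and \eqref{eq:split} for the primed trajectory, are determined by the conditioning. We assume that they hold.

Let $\mathcal S$ be the set of $x$ for which $\bGa\in\mathcal U$ and the resulting trajectory stays in $B'_{t_0}(\eps)$ during $[t_0,T]$. Take two points $x_1,x_2\in\mathcal S$, and integrate \eqref{eq:pull} along the segment between them. At time $t_0$, the difference of the two trajectories lies in $\cC'$, and its projection by $\bPi'$ has norm at least $c|x_1-x_2|$. Afterwards it obeys \eqref{eq:cone} with $\bs f=0$. At time $T$ this gives
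\[
c|x_1-x_2|(\rho-3\eta\omega)^{T-t_0}\le2\eps .
\]
By the choice of $\omega$, the diameter of $\mathcal S$ is $o(d^{-1/2})$. Therefore $\mathbb P(x\in\mathcal S)\to0$.

Finally, by \eqref{eq:inball} and the second bound in \eqref{eq:pull}, the event $\bar\tau(\eps)>T$ implies $x\in\mathcal S$, up to an event of vanishing probability.
\end{proof}

\subsection{Part (a)}

\emph{Step I. Upper bound on the overlap.} Fix $s\in(0,1)$. Take $\omega$ small enough that $(\rho+\eta\omega)^s<\rho$, with a corresponding $\eps$. By \eqref{eq:force} and \eqref{eq:c1}, $\|\bD(t)\|\le C\err(\rho+\eta\omega)^t$ for $t\le\min(\bar\tau(\eps),sT_d)$. This bound tends to zero, so $\bar\tau(\eps)>sT_d$. Letting $\omega\to0$ gives
\begin{equation}\label{eq:upper}
\max_{t\le sT_d}\|\bD(t)\|\le d^{-(1-s)/2+o_P(1)} .
\end{equation}
This proves the upper bound in \eqref{eq:growth}. It also shows that $\tau_\eps>sT_d$ w.h.p., for every $\eps>0$.

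\emph{Step II. Large deviations lie in the cone.} Fix $\omega=\omega_0$, with radius $\eps_0$, time $t_0$ and cone $\cC$. Consider times $t_0\le t\le\min(\bar\tau(\eps_0),3T_d)$. Call $t$ \emph{locked} if $\bD(t)\in\cC$ and $\eta\omega_0\|\bPi\bD(t)\|\ge\err$. By \eqref{eq:cone}, every time after a locked time is locked, and $\|\bPi\bD\|$ then grows by at least the factor $\rho-3\eta\omega_0>1$ at each step.

If $t$ is not locked, then $\|\bPi\bD(t)\|\le\|\bPi^\perp\bD(t)\|/\alpha+\err/(\eta\omega_0)$. In that case \eqref{eq:c3} gives $\|\bPi^\perp\bD(t+1)\|\le\rho_1\|\bPi^\perp\bD(t)\|+2\err$, provided $t+1$ is still in the range considered. No time before an unlocked time is locked, so
\begin{equation}\label{eq:unlocked}
\|\bD(t)\|\le C\err\rho_1^t\qquad\text{at every time that is not locked.}
\end{equation}

\emph{Step III. Weak recovery.} Let $\zeta>0$ be small enough that $\rho_1^{1+\zeta}<\rho$. By Lemma~\ref{lem:exit}, $\bar\tau(\eps)\le(1+\zeta)T_d$ w.h.p., for some $\eps\le\eps_0$. At that time $\|\bD\|\ge\eps/2$, while the right side of \eqref{eq:unlocked} tends to zero. So $\bar\tau(\eps)$ is locked. By geometric growth, $\bar\tau(\eps_0)\le\bar\tau(\eps)+O(1)$, and $\bar\tau(\eps_0)$ is locked as well. By \eqref{eq:coneoverlap},
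\[
\|M(\bar\tau(\eps_0))\|\ge\alpha\eps_0/4=:\eps_* .
\]
The constant $\eps_*$ does not depend on $\zeta$. We conclude that $\tau_{\eps_*}\le\bar\tau(\eps_0)\le(1+\zeta)T_d+O(1)$ w.h.p. Up to time $\bar\tau(\eps_0)$ the iterates are bounded, by \eqref{eq:inball}. Together with Step I, this proves \eqref{eq:time}.

\emph{Step IV. Lower bound on the overlap.} Put $t_s:=\lfloor sT_d\rfloor$ and fix $\zeta'\in(0,s/2)$. Take $\zeta$ and $\omega$ much smaller than $\zeta'$, and $\eps$ small enough for both \eqref{eq:split} and Lemma~\ref{lem:exit}. Suppose that $\|\bD(t_s)\|\le d^{-(1-s)/2-\zeta'}$. Then \eqref{eq:c1} gives, for $t_s\le t\le\min(\bar\tau(\eps),(1+\zeta)T_d)$,
\[
\|\bD(t)\|\le(\|\bD(t_s)\|+C\err)(\rho+\eta\omega)^{t-t_s}\le Cd^{-\zeta'+\zeta/2+O(\omega)}\to0 .
\]
With \eqref{eq:upper}, this forces $\bar\tau(\eps)>(1+\zeta)T_d$, which has vanishing probability by Lemma~\ref{lem:exit}. So w.h.p.\ $\|\bD(t_s)\|\ge d^{-(1-s)/2-\zeta'}$.

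For small $\zeta'$ this exceeds $C\err\rho_1^{t_s}$, so $t_s$ is locked by \eqref{eq:unlocked}. Then \eqref{eq:coneoverlap} gives $\|M(t_s)\|\ge\alpha\|\bD(t_s)\|/2$. This is the lower bound in \eqref{eq:growth}. \qed

\section{Proofs for Section \ref{sec:examples}}\label{app:examples}

\subsection{Proof of Proposition \ref{prop:large}}

Here constants do not depend on $\delta\ge1$. Since $F$ and $G$ are bounded, standard net arguments \cite{Ver18} give two estimates w.h.p. First, at any point independent of the data, the empirical gradient and Hessian are within $C\delta^{-1/2}$ of their expectations. Second,
\[
\max_{|J|\le\beta n}\|\sX_J\|^2\le C\big(\delta^{-1}+\beta\log(e/\beta)\big).
\]
Let $\bH_{\rm pop}$ be the population Hessian at $\overline\bTh$. Combine the two estimates with the proof of Lemma~\ref{lem:regular}(ii). For every $\omega>0$ we obtain $\eps>0$ such that, for all large $\delta$, w.h.p.
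\begin{equation}\label{eq:pop}
\|\bH(\bTh)-\bH_{\rm pop}\|\le\omega\qquad\text{whenever }\|\bTh-\overline\bTh\|\le\eps .
\end{equation}

By hardness, population GD stays in $\ker\bP$. For the same reason $\bH_{\rm pop}$ is block diagonal, with blocks given by the three matrices in the statement. So we can fix $\eps,\kappa>0$, independent of large $\delta$, such that $\bH_\perp\succeq\kappa$ on this ball. The map $\Phi^\circ$ contracts there by the factor $1-\eta\kappa$, and it moves $\overline\bTh$ by $O(\delta^{-1/2})$. For large $\delta$ it thus maps the ball of radius $\eps/2$ in $\ker\bP$ into itself.

Choose $t_0$ such that the population iterate is within $\eps/4$ of $\overline\bTh$. The constrained iterate is within $C2^{t_0}\delta^{-1/2}+o_P(1)$ of the population one, so for large $\delta$ it lies in the smaller ball. It then converges geometrically, at a rate independent of $d$, to a point within $O(\delta^{-1/2})$ of $\overline\bTh$. Since $\bD(t)=o_P(1)$ at fixed times, Assumption~\ref{ass:saddle} holds strictly.

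By \eqref{eq:pop}, the first moment $\int x\,\pi_\infty(\mathrm dx)$ tends to $\lambda+\E[\overline G\otimes V_\rH V_\rH^\sT]$ as $\delta\to\infty$. For large $\delta$ it has a negative eigenvalue. So $\pi_\infty$ charges $(-\infty,0)$, and $\cZ\ne\emptyset$. \qed

\paragraph{The phase retrieval example.}
The function $a\mapsto\E\psi'(a-y)$ is strictly increasing and has a zero $a_0>0$. Let $a>a_0$. On $\ker\bP$, the population risk is $\E\psi(a\sqrt{1+b^2W^2}-y)$, where $b=\|\bs\theta\|$ and $W\sim\mathsf N(0,1)$ is independent of $y$. Its derivative in $b$ lies in $(0,G_{\max}b]$ for $b>0$. So population GD converges to zero, and $\overline G=a\psi'(a-y)$ has positive mean. At $a=a_0$ we have $\E[\overline Gy]<0$, because $\overline G$ is then centered and strictly decreasing in $y$. This inequality persists for $a$ slightly larger than $a_0$.

\subsection{The example of Section \ref{sec:decay}}

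The weights $\mathcal T(y_i)$ are independent of $\sX_\perp$, so the compression of $\bs T_n$ to $\ker\bP$ has norm $\lambda_{\rm bulk}+o_P(1)$ \cite{LL20}. Since $(\log\cosh)''\le1$, we get $\bH_\perp(\bs\theta)\succeq\lambda-\lambda_{\rm bulk}-o_P(1)$ for all $\bs\theta$. This is Assumption~\ref{ass:saddle}(b), in its strict form if $\lambda>\lambda_{\rm bulk}$.

The iterates are bounded because $\lambda>0$ and $F$ is bounded. The descent inequality then gives $\plim\|\nabla\Risk(\bs\theta(t))\|\to0$ as $t\to\infty$. With $v_i=\bs\theta^\sT\bx_i$,
\[
\langle\bs\theta,\nabla\Risk(\bs\theta)\rangle=\langle\bs\theta,(\lambda-\bs T_n)\bs\theta\rangle+\frac1n\sum_i\mathcal T(y_i)v_i(v_i-\tanh v_i).
\]
At $\bs\theta(t)$ the first term is at least $-o_P(1)$, since $M(t)=o_P(1)$. Hence $\E[\mathcal T(y)V(t)(V(t)-\tanh V(t))]\to0$, and so $V(t)\to0$ in probability. The identity
\[
\lambda\bs\theta=\nabla\Risk(\bs\theta)+\frac1n\sum_i\mathcal T(y_i)\tanh(v_i)\bx_i
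\]
now gives $\plim\|\bs\theta(t)\|\to0$. This proves Assumption~\ref{ass:saddle}(a).

By Lemma~\ref{lem:regular}(iv), $\pi_\infty$ is the limiting spectral measure of $\bH(0\text{-vector})=\lambda-\bs T_n$ in the signal direction. By interlacing and \eqref{eq:visible}, it has exactly one atom to the left of the bulk, at $\lambda-\lambda_{\rm top}$. This point is therefore the only zero of the decreasing function $S_\infty$ on $(-\infty,\lambda-\lambda_{\rm bulk})$, and the claims of Section~\ref{sec:decay} follow. \qed

\end{document}
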